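# Sharp moment and window conditions for the quadratic error of the local linear conditional quantile for functional data with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional quantile obtained by inverting a local linear estimator of the conditional distribution function, for a functional covariate and responses missing at random. We assume regularly or rapidly varying small ball probabilities, smoothness of the observed law near the quantile, and a compactly supported response kernel. We determine when the unconditional quadratic error has its classical bias–variance expansion. Two moments of the response are needed. With $q\ge2$ moments and $N$ responses expected in the window, the expansion holds if $N/\log n$ stays above an explicit constant, and the error can grow as a power of $n$ below it. For fixed bandwidths and balanced designs, the constant is $2/q$ under regular variation and $4/q$ under rapid variation, which includes Brownian motion. The lower bound covers all weights that cancel linear trends. On Brownian windows with $N=n^{o(1)}$, weights that also cancel quadratic trends are inconsistent for some law with bounded responses.

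**M.S.C. 2010:** Primary: 62G05, 62G20; Secondary: 62G30, 62G35.

**Key words:** Local linear estimation; conditional quantile; mean squared error; lower bound; functional variable; missing at random.

## 1 Introduction

Conditional quantiles are used for prediction largely because they tolerate heavy tails. For a central sample quantile, any positive moment is enough to make the quadratic error behave as the limit law predicts (Bickel [3]). We ask how much of this robustness survives local linear smoothing.

Stone [18] estimated conditional quantiles by inverting a weighted empirical distribution function. Yu and Jones [19] used local linear weights together with a second kernel in the response. Such weights may be negative, so the estimated distribution function need not be monotone; see Hall et al. [12], and Das and Politis [8].

For functional covariates, Ferraty et al. [10] treated kernel conditional quantiles, and Ferraty et al. [11] obtained exact bias and variance constants for kernel regression. Minimax lower bounds are due to Mas [15] and to Chagny and Roche [6]. Barrientos-Marin et al. [2] introduced the local linear fit in a scalar locating function, and Rachdi et al. [16] studied its quadratic error for the conditional density.

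Bouabsa [4] carried this method to responses missing at random. That paper states expansions of the unconditional quadratic error for the distribution function and for its inverse. It uses no moment condition and only asks that the expected number $N$ of responses in the window diverge. It concludes in favour of the local linear estimator over the kernel estimator, and proposes nearest neighbour windows for later study.

The closest earlier negative result is that of Seifert and Gasser [17]: for a real covariate and a compactly supported kernel, local linear regression has infinite unconditional variance. Fan [9] avoids the difficulty by modifying the denominator. He et al. [13] relate leverage to the tails of regression estimators. These results do not decide the quantile problem, because the inverse stays essentially within the range of the responses however large the weights become.

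We give matching conditions for the inverse, under the hypotheses of Section 2. For fixed bandwidths with $N/\log n\to\infty$, a corrected expansion holds if and only if the response is square integrable near the target curve. For smaller windows there is a sharp threshold of order $\log n$, determined by the largest atom of the limiting design. No other weights that cancel linear trends have a lower threshold. We know of no earlier threshold of this kind, even for a real covariate.

Section 2 describes the estimators and the hypotheses. Section 3 contains the results and their proofs. Section 4 applies them to Brownian curves, and Section 5 concludes.

## 2 Model estimation

### 2.1 The conditional quantile estimates

Let $(X_i,Y_i,\delta_i)$, $i\le n$, be i.i.d. copies of $(X,Y,\delta)$, with $X$ in a semi-metric space $(\mathcal F,d)$. The real response $Y$ is observed when $\delta=1$, and $\mathbb P(\delta=1\mid X,Y)=P(X)$. Fix $x\in\mathcal F$ and $\alpha\in(0,1)$. Write $F^z$ for the distribution function of $Y$ given $X=z$. Put $F=F^x$, and let $t$ be its $\alpha$-quantile.

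We take the two locating functions of [4] to be equal. Thus $U=\varpi(x,X)$ is a signed distance, with $|U|=d(x,X)$. Put
$$\phi(r)=\mathbb P(|U|\le r),\qquad \psi(r)=\mathbb P(\delta=1,\ |U|\le r).$$
A window consists of the complete cases with $|U_i|<r$. Its radius is chosen in one of two ways.

- **(B)** Fixed bandwidth: $r=h=h_n\to0$, with $N=n\psi(h)\to\infty$.
- **(NN)** Nearest neighbours: $N\to\infty$ are integers with $N/n\to0$, and $r=R$ is the $(N+1)$-th smallest $|U_i|$ among the complete cases. We define $h$ by $n\psi(h)=N$. If $R$ does not exist, the window is empty.

Let $k$ be the number of cases in the window, and put $u_i=U_i/r$. Given $(k,r)$, the pairs $(u_i,Y_i)$, taken in random order, are i.i.d. with the law of $(U/r,Y)$ given $\delta=1$ and $|U|\le r$. We denote this conditioning by $\mathbb E_{k,r}$ and $\mathbb P_{k,r}$, and the law of $u_i$ by $\chi_r$.

For a distribution function $G$ and a bandwidth $g$, define
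$$\widehat F(y)=\sum_{i=1}^k w_i\,G\Big(\frac{y-Y_i}{g}\Big),\qquad \widehat t=\inf\{y:\widehat F(y)\ge\alpha\}.\tag{2.1}$$
The weights may be any measurable functions of $(X_i,\delta_i)_{i\le n}$. They have **order $j$** if, whenever $k>j$,
$$\sum_i w_i=1,\qquad \sum_i w_iu_i^l=0\quad(1\le l\le j).$$
For $k\le j$ we set $\widehat F=0$ and $\widehat t=0$. No lower bound below depends on this convention.

The kernel weights $w_i=K(u_i)/\sum_lK(u_l)$ have order 0. The local linear weights of [4, (2.4)] have order 1 and can be written
$$w_i=\frac{K(u_i)(1-\widehat b u_i)}{\Delta},\qquad \Delta=\min_{b\in\mathbb R}\sum_iK(u_i)(1-bu_i)^2,\tag{2.2}$$
where $\widehat b$ is the minimizer. In particular,
$$\sum_iw_i^2\le\|K\|_\infty/\Delta.\tag{2.3}$$

### 2.2 Hypotheses

**(A1)** The law of $U$ has no atoms, and $\phi(r)>0$ for $r>0$. There are $\tau\in(0,\infty]$ and $\pi_+\in(0,1)$ such that, as $r\to0$,
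$$\phi(sr)/\phi(r)\to s^\tau\quad(0<s<1),\qquad \mathbb P(U>0\mid |U|\le r)\to\pi_+ .$$
Here $s^\infty=0$.

**(A2)** $P(z)\to P(x)>0$ as $d(x,z)\to0$.

**(A3)** $\sup_y|F^z(y)-F(y)|\to0$ as $d(x,z)\to0$. The function $F$ is continuous, and it is $C^2$ on an open interval $I\ni t$, with $f=F'(t)>0$.

**(A4)** Let $H_u(y)=\mathbb P(Y\le y\mid U=u,\delta=1)$. Uniformly in $y\in I$, as $u\to0$,
$$H_u(y)=F(y)+uA_1(y)+\tfrac12u^2A_2(y)+o(u^2),$$
with $A_1$ bounded and $A_2$ continuous.

**(A5)** $K$ is continuous on $[-1,1]$ and positive on $(-1,1)$, and also at $\pm1$ if $\tau=\infty$. $G$ is the distribution function of a centred law on $[-1,1]$. Finally, $0<g\le1$ and $g\to0$.

By (A1) and (A2), $\psi(r)\sim P(x)\phi(r)$, and $\chi_r$ converges weakly to a law $\chi$. This law has a density if $\tau<\infty$. If $\tau=\infty$, it has mass $\pi_+$ at $1$ and mass $1-\pi_+$ at $-1$. Let $\kappa$ be the mass of its largest atom, and define the exponent $c_*$ by
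$$\kappa=\begin{cases}0,&\tau<\infty,\\ \max(\pi_+,1-\pi_+),&\tau=\infty,\end{cases}\qquad c_*=\begin{cases}1-\kappa&\text{for (B)},\\ \log(1/\kappa)\in(0,\infty]&\text{for (NN)}.\end{cases}$$

**Remark 2.1.** Hypothesis (A1) is (H1) of [4] with the limit written out, excluding atoms and slow variation. The centring condition in (H3) of [4] corresponds to the balanced case $\pi_+=1/2$. Hypothesis (A3) replaces the Hölder condition (H9) by continuity at $x$. Hypothesis (A4) is a uniform version of (H2), imposed on the complete cases. Conditioning on $\delta=1$ changes nothing when $P(X)$ or $F^X$ depends on $X$ only through $U$.

## 3 Results

### 3.1 Main results: validity of the quadratic error expansion

Put $\mu_l=\int u^lK\,d\chi$ and $K^*(u)=K(u)(\mu_2-\mu_1u)/(\mu_0\mu_2-\mu_1^2)$. Define
$$B_K=\frac{A_2(t)}2\int u^2K^*d\chi,\qquad B_G=\frac{F''(t)}2\int v^2dG(v),\qquad V=\alpha(1-\alpha)\int K^{*2}d\chi,$$
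$$\mathcal E(r,k)=\frac1{f^2}\Big[(B_Kr^2+B_Gg^2)^2+\frac Vk\Big].$$
The expansion in question is
$$\mathbb E(\widehat t-t)^2=\mathcal E(h,N)+o(h^4+g^4+N^{-1}).\tag{3.1}$$
It has the classical form of [19]. It differs from [4, Theorem 3.1] by the factor $f^{-2}$, the cross term, and the factor $P(x)$ contained in $N$. We also write $M(r)=\mathbb E[(Y-t)^2\mid\delta=1,|U|\le r]$.

**Theorem 3.1.** *Assume (A1)–(A5) and $\mathbb E|Y|^q<\infty$ for some $q\ge2$. For every $c<c_*$, the local linear estimator satisfies*
$$\mathbb E(\widehat t-t)^2=\mathcal E(h,N)+o(h^4+g^4+N^{-1})+O(n^{2/q}e^{-cN}).$$
*In particular, (3.1) holds if*
$$\liminf_{n\to\infty}\frac N{\log n}>\frac2{q\,c_*}.$$
*For (B), the factor $n^{2/q}$ may be replaced by $M(h)$, with no other moment assumption. If $A_1\equiv0$, the same statements hold for the kernel estimator, with $\kappa$ replaced by $0$ and $K^*$ by $K/\mu_0$.*

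*Proof.* Fix a small $\varepsilon>0$, and take $T_0$ and $r_0$ from Lemma 3.8. Split the loss as
$$(\widehat t-t)^2=\min\{(\widehat t-t)^2,T_0^2\}+\big((\widehat t-t)^2-T_0^2\big)_+.$$

For each $\eta>0$, binomial tail bounds give $|k/N-1|+|r/h-1|\le\eta$ outside an event of probability $O(e^{-c(\eta)N})$, with $c(\eta)>0$. For (NN), this uses that $\psi((1\pm\eta)h)/\psi(h)$ stays away from $1$. Lemma 3.7 holds along all sequences, and hence uniformly. So the first term has expectation $\mathcal E(h,N)+o(h^4+g^4+N^{-1})$.

For (B), $k$ is binomial, and Lemma 3.8 bounds the expectation of the second term by
$$CM(h)\,\mathbb E(\kappa+\varepsilon)^k\le CM(h)e^{-(1-\kappa-\varepsilon)N}.$$
Hölder's inequality gives $M(r)\le C\psi(r)^{-2/q}$, and $\psi(h)=N/n$.

For (NN), $\psi(R)$ can be realized as the $(N+1)$-th order statistic of $n$ uniform variables, on the event that $R$ exists. The reciprocal of this order statistic has mean $n/N$. By Jensen's inequality, the event $R\le r_0$ contributes at most $C(n/N)^{2/q}(\kappa+\varepsilon)^N$. On the remaining event we use $(\widehat t-t)^2\le C(1+\sum_{i\le n}Y_i^2)$. Its contribution is at most
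$$Cn\,\mathbb P\{\mathrm{Bin}(n-1,\psi(r_0))\le N\},$$
which is exponentially small in $n$. Since $\varepsilon$ is arbitrary, the proof is complete. □

The next result is the main lower bound. It shows that the constant $2/(qc_*)$ cannot be lowered by any choice of weights of order 1.

**Theorem 3.2.** *Fix a law of $(X,\delta)$ satisfying (A1) and (A2), and let $q\ge2$. There is a conditional law of $Y$ with the following properties. It satisfies (A3), (A4) and $\mathbb E|Y|^q<\infty$, and all the $F^z$ coincide near $t$. Suppose that (A5) holds, that $c_*<\infty$, and that $N/\log n\to\lambda<\infty$. Then every estimator (2.1) with weights of order 1 satisfies*
$$\mathbb E(\widehat t-t)^2\ge n^{2/q-c_*\lambda-o(1)}.\tag{3.2}$$
*For the local linear estimator and $\lambda<2/(qc_*)$, the error equals $n^{2/q-c_*\lambda+o(1)}$. For (B) and weights of order 0, (3.2) holds with $c_*$ replaced by $1$.*

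*Proof.* Take functions $m:[0,\infty)\to[0,\alpha/2]$ and $\Lambda\ge1$, with $m(r)\to m(0)=0$ as $r\to0$. Given $X$ with $|U|=r$, let
$$Y\text{ be uniform on }\begin{cases}[m(r),1]&\text{with probability }1-m(r),\\ [-2\Lambda(r),-\Lambda(r)]&\text{with probability }m(r).\end{cases}\tag{3.3}$$
In the second case we call the response *displaced*. Every $F^z$ equals $y$ on $I=(\alpha/2,1)$, and $\sup_y|F^z-F|\le m(d(x,z))$. So (A3) and (A4) hold, with $t=\alpha$ and $A_1=A_2=0$.

Put $\ell(r)=\log(e^2/\phi(r))$. If $\tau<\infty$, let $v(r)=1/\ell(r)$. If $\tau=\infty$, let $v(r)$ be the larger of $1/\ell(r)$ and
$$\sup_{0<s\le r}\ \min\{v\in[0,1]:\phi((1-v)s)\le v\phi(s)\}.$$
In both cases $v$ is nondecreasing and tends to $0$ at $0$. Choose
$$m(r)=\min\{v(2r),\alpha/2\},\qquad \Lambda(r)=2\{\phi(r)\ell(r)^2\}^{-1/q}.$$
The function $\Lambda$ is nonincreasing and at least $1$. Since $\phi(|U|)$ is uniform on $[0,1]$, we have $\mathbb E\Lambda(|U|)^q<\infty$, and hence $\mathbb E|Y|^q<\infty$. Moreover, for small $r$,
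$$\Lambda(r)^2m(r/2)\ge\phi(r)^{-2/q}\ell(r)^{-3}.$$
The right side is at least $n^{2/q-o(1)}$ whenever $\psi(r)\le2N/n$.

Suppose first that $\tau=\infty$. Let $S$ be $[1-v(r),1]$ if $\pi_+\ge1/2$, and its mirror image otherwise. The definition of $v$ gives $\chi_r(S)\to\kappa$. We also have $m(r/2)^{v(r)}\to1$ and $m(r)\to0$. Lemma 3.9 therefore yields, for $k\ge2$,
$$\mathbb E_{k,r}(\widehat t-t)^2\ge\tfrac14\Lambda(r)^2m(r/2)\,s_r^k,\qquad\text{where }s_r\to\kappa\text{ as }r\to0.$$

For (NN), we have $k=N$ and $\psi(R)\le2N/n$ with probability tending to one. This gives (3.2).

For (B), we have
$$\mathbb E s_h^k=\{1-(1-s_h)\psi(h)\}^n=e^{-(1-\kappa+o(1))N}.$$
The law of $k$ tilted by $s_h^k$ is binomial with mean $(\kappa+o(1))N$, and $\kappa\ge1/2$. So the values $k\ge N/4$ carry a fraction $1-o(1)$ of this expectation, and (3.2) follows.

If $\tau<\infty$, only (B) has $c_*<\infty$. Apply Lemma 3.9 with $S=[1/2,1]$ and $k=2$. We have $\liminf\chi_h(S)>0$ and $\mathbb P(k=2)=e^{-(1+o(1))N}$, which gives (3.2). For order 0 and any $\tau$, use $k=1$ in the same way.

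The matching upper bound is Theorem 3.1. □

For $\tau=\infty$, the proof uses only windows with at least $N/4$ points. Treating sparser windows separately therefore does not help. We now show that $q\ge2$ cannot be relaxed either.

**Theorem 3.3.** *Assume (A1)–(A3), and consider any weights of order 1.*

*(a) Use (B), let $G$ be any distribution function, and let $0<F(y)<1$. For all sufficiently small $h$ and $g$, and every $n\ge2$, we have $\mathbb E|\widehat F(y)|=\infty$.*

*(b) In the same setting, suppose that $\mathbb E[Y^2;|U|\le r]=\infty$ for every $r>0$. Then $\mathbb E(\widehat t-t)^2=\infty$.*

*(c) Suppose that (A5) holds, that $Y$ is independent of $(X,\delta)$, and that $\mathbb E(Y^-)^2=\infty$. Then $\mathbb E_{k,r}(\widehat t-t)^2=\infty$ for every $k\ge2$ and every radius $r$.*

Part (a) is the phenomenon found in [17], here for any atomless locating variable.

*Proof.* Write $G_i=G((y-Y_i)/g)$. For (a) and (b), we use the event $k=2$, which has positive probability. On it, the order conditions force $w_1=u_2/(u_2-u_1)$ and $w_2=1-w_1$.

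(a) By (A3), given $(u_1,u_2)$, the event $\{G_1\ge2/3,\ G_2\le1/3\}$ has probability bounded below. On this event,
$$|\widehat F(y)|\ge\frac{|u_2|}{3|u_2-u_1|}-1.$$
Let $\nu$ be a nonzero restriction of $\chi_h$ to a set $\{|u|\ge\eta\}$, with $\eta>0$. For $s\le1$, cut $[-1,1]$ into at most $3/s$ intervals of length at most $s$. The Cauchy–Schwarz inequality gives $\nu^{\otimes2}(|u-u'|\le s)\ge\nu(\mathbb R)^2s/3$. Hence
$$\iint\frac{d\nu(u)\,d\nu(u')}{|u-u'|}\ge\int_0^1s^{-2}\nu^{\otimes2}(|u-u'|\le s)\,ds=\infty.$$

(b) Choose $s>0$ so that $\chi_h$ charges both $[2s,1]$ and $[-1,-2s]$. Suppose that $|u_1|\le s$, that $|u_2|\ge2s$, and that the two have the same sign. Then $1\le w_1\le2$ and $w_2\le0$, so
$$\widehat F(y)\le2G_1,\qquad 1-\widehat F(y)\le2(1-G_1)\qquad\text{for all }y.$$
It follows that $|\widehat t-Y_1|\le Cg$, with $C$ depending only on $G$ and $\alpha$. Given $(u_1,Y_1)$, the requirement on $u_2$ has probability bounded below. Finally, $\mathbb E[\delta Y^2;|U|\le sh]=\infty$ by (A2).

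(c) Take $u_*\ne0$ in the support of $\chi_r$. With positive probability, $|1-u_i/u_*|\le1/(2k)$ for all $i$. Since $\sum_i w_i(1-u_i/u_*)=1$, we then have $\sum_i|w_i|\ge2k$. Hence $\sum_i w_i^+\ge k$, and some $w_i\ge1$. Fix $T_1$ with $\mathbb P(Y\ge-T_1)>0$. If this $Y_i$ is below $-T_1-2$ and all other responses are at least $-T_1$, then $\widehat F(Y_i+g)=w_i$. So $\widehat t\le Y_i+1$, and independence gives the claim. □

**Corollary 3.4.** *Assume (A1)–(A5), and use (B) with $N/\log n\to\infty$. The local linear estimator satisfies (3.1) if and only if $\mathbb E[Y^2;|U|\le r]<\infty$ for some $r>0$.*

*Proof.* Necessity is Theorem 3.3(b). Conversely, the condition gives $M(h)=O(n/N)$, and Theorem 3.1 applies. □

Our last theorem concerns attempts to remove the term $B_Kh^2$ by using weights of higher order.

**Theorem 3.5.** *Assume (A1), (A2) and (A5). Use (B), with*
$$n\psi(\theta h)\to0\qquad\text{for every }\theta<1.\tag{3.4}$$
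*Fix $l\in\{1,2\}$. There is a conditional law, depending on the bandwidth sequence, that satisfies (A3), (A4) and $|Y|\le2$ and has the following property. If $\sum_iw_i=1$ and $\sum_iw_i|u_i|^l=0$ whenever $k\ge3$, then*
$$\limsup_{n\to\infty}\mathbb P(\widehat t\le t-\sigma^3/8)\ge\sigma^6/64,\qquad\text{where }\sigma^2=\alpha(1-\alpha)/2.$$

The case $l=2$ covers all weights of order 2. The case $l=1$ covers the local linear fit in the unsigned distance. Under the same law, the estimator (2.2) satisfies (3.1), because $M(h)$ is bounded.

*Proof.* By (3.4), there are $v_n\to0$ with $n\psi((1-v_n)h_n)\to0$. Pass to a subsequence along which the shells $[(1-v_n)h_n,h_n]$ are disjoint and $2\sqrt{v_n}\le\alpha/2$. Use (3.3) with $\Lambda=1$. Put
$$m(r)=\frac{1-(r/h_n)^l}{\sqrt{v_n}}\le2\sqrt{v_n}$$
on the $n$-th shell, and $m=0$ elsewhere. With probability tending to one, $k\ge3$ and the whole window lies in the shell. Condition on such covariates and indicators, and write $\|w\|^2=\sum_i w_i^2$.

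Suppose that $\|w\|\le1$. For $g<1/2$, $\widehat F(-1/2)$ is the total weight of the displaced responses. Its variance is at most $1$, and its mean is
$$v_n^{-1/2}\sum_iw_i(1-|u_i|^l)=v_n^{-1/2}\to\infty.$$
Thus $\widehat t\le-1/2$ with probability tending to one.

Suppose instead that $\|w\|>1$. Put $y=\alpha-\sigma^3/8$. For small $g$, each $G((y-Y_i)/g)$ has mean $y$ and variance at least $(y-g)(1-y-g)\ge\sigma^2$. Hence $W=\widehat F(y)-y$ is centred, and
$$\sigma^2\|w\|^2\le\mathbb EW^2\le\|w\|^2,\qquad \mathbb EW^4\le4\|w\|^4.$$
By Hölder's inequality, $\mathbb EW^+=\frac12\mathbb E|W|\ge\sigma^3\|w\|/4$. The Paley–Zygmund inequality then gives $\mathbb P(W\ge\sigma^3/8)\ge\sigma^6/64$. On this event $\widehat F(y)\ge\alpha$, so $\widehat t\le y$. □

### 3.2 Lemmas

Lemmas 3.6–3.8 concern the local linear weights, under (A1)–(A5). Their proofs also cover the kernel weights when $A_1\equiv0$. For these, put $\Delta=\sum_i K(u_i)$, so that (2.3) still holds, and replace $\kappa$ by $0$.

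**Lemma 3.6.** *For every $\varepsilon>0$ there are $c_0,r_0,C>0$ such that, for all $k\ge0$ and $r\le r_0$,*
$$\mathbb P_{k,r}(\Delta<c_0k)\le C(\kappa+\varepsilon)^k.$$

*Proof.* Let $0<\eta\le1/2$. The set $\{u\in[-1,1]:|1-bu|<\eta\}$ is empty unless $|b|>1/2$. It is therefore always contained in an interval of length $4\eta$, and hence in one of the finitely many intervals $J_j=[4\eta j,4\eta(j+2)]$ that meet $[-1,1]$.

Put $S_j=\{u\in[-1,1]:K(u)>\eta\}\setminus J_j$. This set is relatively open. For small $\eta$ we have $\chi(S_j)>1-\kappa-\varepsilon/2$ for all $j$. By weak convergence, the same holds for $\chi_r$ when $r\le r_0$. For $s>0$, the probability that $S_j$ contains fewer than $\gamma k$ points is at most
$$\{e^{s\gamma}(\kappa+\varepsilon/2+e^{-s})\}^k.$$
Taking $s$ large and then $\gamma$ small makes this at most $(\kappa+\varepsilon)^k$. If every $S_j$ contains at least $\gamma k$ points, then $\Delta\ge\eta^3\gamma k$.

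For the kernel weights, use the single set $\{K>\eta\}$. □

**Lemma 3.7.** *Fix $T>0$. As $k\to\infty$, $r\to0$ and $g\to0$,*
$$\mathbb E_{k,r}\min\{(\widehat t-t)^2,T^2\}=\mathcal E(r,k)+o(\varrho^2),\qquad \varrho=r^2+g^2+k^{-1/2}.$$

*Proof.* We use a linearization in the manner of Bahadur [1]. By Lemma 3.6, the event $\Omega=\{\Delta\ge c_0k\}$ fails with exponentially small probability. On $\Omega$ we have $\sum_i w_i^2\le C/k$ and $\sum_i|w_i|\le C$. The law of large numbers gives, in probability,
$$\sum_iw_iu_i^2\to\int u^2K^*d\chi,\qquad k\sum_iw_i^2\to\int K^{*2}d\chi.\tag{3.5}$$

Choose $\rho\le T$ such that $[t-2\rho,t+2\rho]\subset I$ and $F'\ge f/2$ there. Let $\overline F$ be the mean of $\widehat F$ given the $u_i$. On $\Omega$, (A3) gives $\sup_y|\overline F-F|\to0$. By (A4) and the order conditions, uniformly for $|y-t|\le\rho$,
$$\overline F(y)=F(y)+\frac{g^2}2F''(y)\int v^2dG+\frac{r^2}2A_2(y)\sum_iw_iu_i^2+o(r^2+g^2).\tag{3.6}$$

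Put $Z(y)=\sum_iw_i\{\mathbf 1(Y_i\le y)-H_{ru_i}(y)\}$, so that $(\widehat F-\overline F)(y)=\int Z(y-gv)\,dG(v)$. After symmetrization and ordering of the $Y_i$, the process $Z$ becomes a sequence of partial sums with independent signs. Doob's and Khintchine's inequalities then give, conditionally on the $u_i$ and for any interval $J\ni t$,
$$\mathbb E\sup_y|Z(y)|^4\le C\Big(\sum_iw_i^2\Big)^2,\qquad \mathbb E\sup_{y\in J}|Z(y)-Z(t)|^2\le C\sum_iw_i^2\,\mathbb P(Y_i\in J\mid u_i).\tag{3.7}$$

Let $D=\sup_y|Z(y)|+\sup_{|y-t|\le\rho}|\overline F(y)-F(y)|$ and $\Omega'=\Omega\cap\{D\le f\rho/8\}$. By (3.6) and (3.7), $\mathbb E[D^4;\Omega]\le C\varrho^4$, and $\Omega'$ fails with probability $O(k^{-2})$.

On $\Omega'$, eventually $\widehat F(y)<\alpha$ for all $y\le t-\rho$, because $F(t-\rho)\le\alpha-f\rho/2$. Also $\widehat F(y)<\alpha$ for $t-\rho\le y<t-2D/f$, while $\widehat F(t+2D/f)\ge\alpha$. Hence
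$$|\widehat t-t|\le2D/f\le T\qquad\text{on }\Omega'.\tag{3.8}$$

Put $b=B_Kr^2+B_Gg^2$. Apply (3.5)–(3.7), with $J$ of half-length $\sqrt\varrho+g$. This gives
$$\sup_{|y-t|\le\sqrt\varrho}|\widehat F(y)-F(y)-b-Z(t)|=o_{\mathbb P}(\varrho).$$
Now $\widehat F<\alpha$ to the left of $\widehat t$, and $\widehat F(\widehat t)\ge\alpha$. Together with (3.8), this yields
$$f\cdot(\widehat t-t)=-b-Z(t)+o_{\mathbb P}(\varrho).$$
Both $(\widehat t-t)\mathbf 1_{\Omega'}/\varrho$ and $(b+Z(t))\mathbf 1_\Omega/\varrho$ are bounded in $L^4$, so we may pass to second moments. Finally, $\mathbb E[Z(t);\Omega]=0$, and $k\,\mathbb E[Z(t)^2;\Omega]\to V$ by (3.5) and bounded convergence. The complement of $\Omega'$ contributes only $O(k^{-2})$ to the truncated loss. □

**Lemma 3.8.** *For every $\varepsilon>0$ there are $T_0,r_0,C>0$ such that, for all $k\ge0$ and $r\le r_0$,*
$$\mathbb E_{k,r}\big((\widehat t-t)^2-T_0^2\big)_+\le CM(r)(\kappa+\varepsilon)^k.$$

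*Proof.* Take $T\ge T_0>\max(|t|,2)$. If the estimator is defined by convention, then $|\widehat t-t|<T_0$, so we may suppose that it is not. Put
$$O_T=\{i:|Y_i-t|>T/2\},\qquad p(T)=\mathbb P_{k,r}(1\in O_T),\qquad a=\min(\alpha,1-\alpha).$$
If $\widehat t<t-T$, then $\widehat F(y)\ge\alpha$ for some $y<t-T$, and only indices in $O_T$ contribute to $\widehat F(y)$. If $\widehat t>t+T$, then $1-\widehat F(t+T)>1-\alpha$, and again only indices in $O_T$ contribute. In either case $\sum_{i\in O_T}|w_i|\ge a$. By (2.3) and the Cauchy–Schwarz inequality,
$$|\widehat t-t|>T\quad\Longrightarrow\quad O_T\ne\emptyset\ \text{ and }\ |O_T|\ge a^2\Delta/\|K\|_\infty .$$

Take $c_0$ from Lemma 3.6 with $\varepsilon/2$ in place of $\varepsilon$, and put $\gamma=a^2c_0/\|K\|_\infty$. Deleting a point does not increase $\Delta$. We apply a union bound over one index of $O_T$, and use its independence from the other $k-1$ points:
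$$\mathbb P_{k,r}(|\widehat t-t|>T)\le k\,p(T)\Big[C(\kappa+\varepsilon/2)^{k-1}+\mathbb P\{\mathrm{Bin}(k-1,p(T_0))\ge\gamma(k-1)-1\}\Big].$$

Choose $s$ with $2e^{-s\gamma}\le\varepsilon/2$. By (A3), we can then choose $T_0$ and $r_0$ so that $p(T_0)\le e^{-s}$. The binomial probability is at most
$$e^s\{e^{-s\gamma}(1+p(T_0)e^s)\}^{k-1}\le e^s(\varepsilon/2)^{k-1}.$$
Thus $\mathbb P_{k,r}(|\widehat t-t|>T)\le Cp(T)(\kappa+\varepsilon)^k$. Multiply by $2T$ and integrate over $T\ge T_0$, using $\int_0^\infty2Tp(T)\,dT=4M(r)$. □

**Lemma 3.9.** *Assume (A5) and the law (3.3), with $m$ nondecreasing, $\Lambda$ nonincreasing and $\Lambda(r)>2$. Let $0<v\le1/2$, and let $S$ be $[1-v,1]$ or its mirror image. For weights of order 1 and $k\ge2$, or of order 0 and $k=1$,*
$$\mathbb E_{k,r}(\widehat t-t)^2\ge\tfrac14\Lambda(r)^2\,\chi_r(S)^k\,m(r/2)^{\lceil vk\rceil}\,(1-m(r))^k.$$

*Proof.* With probability $\chi_r(S)^k$, all the $u_i$ lie in $S$. For weights of order 1 they then share a sign, so
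$$1=\sum_iw_i(1-|u_i|)\le v\sum_iw_i^+.$$
The $\lceil vk\rceil$ largest of the numbers $w_i^+$ therefore sum to at least $1$. Hence there is a set $O$, determined by the covariates and indicators, with $|O|\le\lceil vk\rceil$ and $\sum_{i\in O}w_i\ge1$. For $k=1$, take $O=\{1\}$.

Given the covariates and indicators, the displaced responses are exactly those in $O$ with probability at least $m(r/2)^{\lceil vk\rceil}(1-m(r))^k$. On this event,
$$\widehat F(g-\Lambda(r))=\sum_{i\in O}w_i\ge1.$$
Thus $\widehat t\le1-\Lambda(r)$, and $t-\widehat t\ge\Lambda(r)/2$. □

## 4 Application to Brownian curves

Let $X$ be Brownian motion in $L^2[0,1]$, and let $x=0$. Put $U=\operatorname{sgn}\langle X,e\rangle\,\|X\|$ for some $e\ne0$, and take $K$ even. The classical small ball formula (see [5], [14]) is
$$\phi(r)\sim4\pi^{-1/2}\,r\exp\{-1/(8r^2)\}.$$
Hence $\tau=\infty$ and $\pi_+=\kappa=1/2$. Also $K^*(\pm1)=1$ and $V=\alpha(1-\alpha)$.

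**The statements of [4].** Let $P$ be constant, and let $Y$ be Cauchy and independent of $(X,\delta)$. With admissible kernels and bandwidths, the hypotheses of [4] hold. We read (H6) locally in $y$, since no distribution function satisfies it globally. By Theorem 3.3, the left sides of Theorems 3.1 and 3.2 of [4] are both infinite for all large $n$. The distribution function estimate has infinite error even if the Cauchy law is replaced by a Gaussian one.

**Comparison with the kernel estimator.** For $q\ge2$ moments, Theorems 3.1 and 3.2 give the following critical values of $N/\log n$.

| Weights | Fixed bandwidth | Nearest neighbours |
|---|---|---|
| Kernel (when $A_1\equiv0$) | $2/q$ | $0$ |
| Local linear | $4/q$ | $2/(q\log2)$ |

Take the law of Theorem 3.2, with $g\le h$ and a fixed bandwidth such that $N\sim\lambda\log n$ and $2/q<\lambda<4/q$. The kernel estimator has error asymptotic to $\alpha(1-\alpha)/N$. The local linear estimator has error $n^{2/q-\lambda/2+o(1)}$, which diverges.

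The reason is geometric. With probability $e^{-N/2+o(N)}$, the window is well filled, but all its points lie in a thin shell on one side of $x$. The fit must then extrapolate to the centre, and a vanishing fraction of the responses controls it.

These thresholds persist under Lipschitz dependence on the curve. For $q'>q$, use (3.3) with
$$m(r)=\min(r^4,\alpha/2),\qquad \Lambda(r)=\exp\{1/(8q'r^2)\}.$$
Then $\mathbb E|Y|^q<\infty$. The derivative of $F^z(y)$ in $r=\|z\|$ is bounded by $|m'|+2m|\Lambda'|/\Lambda$, which is bounded. So $F^z(y)$ is Lipschitz in $(z,y)$. Since $\phi((1-r)r)/\phi(r)\to0$, the proof of Theorem 3.2 applies with $v(r)=r$. It gives (3.2) with $q'$ in place of $q$, and $q'$ may be arbitrarily close to $q$.

**Higher order weights.** Here (3.4) holds whenever $N=n^{o(1)}$. If $B_K\ne0$ and $g=o(h)$, this includes every bandwidth that asymptotically minimizes $\mathcal E(h,N)$, since such bandwidths satisfy $h^2\sim1/(8\log n)$. By Theorem 3.5, no weights of order 2 on these windows are consistent under all the laws allowed by (A3) and (A4).

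A condition like (3.4) is needed. Suppose that $n\psi(\theta h)\to\infty$ for some $\theta<1$. The local linear distribution functions at radii $\theta h$ and $h$ are then uniformly consistent, by the proof of Lemma 3.7. Their values of $\sum_i w_iU_i^2/h^2$ tend to $\theta^2$ and $1$. The affine combination that cancels this quantity has coefficients bounded in probability, so its inverse is consistent.

## 5 Conclusions

Under (A1)–(A5), the quadratic error expansion of the inverted local linear estimator is guaranteed by $q\ge2$ moments and more than $\{2/(qc_*)\}\log n$ responses in the window. Neither the exponent $2$ nor the constant can be improved by other weights of order 1. For balanced, rapidly varying designs and fixed bandwidths, cancelling a linear trend doubles the required window count.

These lower bounds concern the estimators (2.1), and they are not minimax bounds over all procedures. If $t$ is known to lie inside a bounded interval, clipping $\widehat t$ to that interval gives (3.1) without any moment condition, by Lemma 3.7. The example in Theorem 3.5 also uses the freedom that (A3) leaves in the tails, and we do not claim it under the Hölder condition of [4].

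We have not treated the boundary case $N/\log n\to2/(qc_*)$. It would also be useful to find the corresponding thresholds for the rearranged estimator of Chernozhukov et al. [7] and for local linear minimization of the check loss.
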